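# Learning to Incentivize Information Acquisition without an Oracle: A Payment Threshold and the Exact Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays an agent through a scoring rule to acquire information. The agent has $K$ actions, each producing one of $C$ observations. Chen, Wu, Wu and Yang (2023) obtain $\tilde O(T^{2/3})$ regret, independently of the number of states, given an oracle that supplies a rule inducing each action. We determine what can be achieved without the oracle. Let $K,C\ge3$, let utilities lie in $[0,1]$, and let payments be capped at $B$. Sublinear regret is possible if and only if $B\ge1$. When $B\ge 1$ and the state is exogenous, the minimax regret over all finite state spaces is
$$\Theta\big(T^{\,1-\frac1{(K-2)(C-1)}}\big)$$
whenever $(K-2)(C-1)\ge6$. We also show that, when an oracle with margin $\varepsilon$ exists, finding one with half that margin takes $\Theta(\varepsilon^{-(K-1)(C-1)-1})$ rounds.

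## 1 Introduction

A party that delegates research rarely knows all the methods available to the researcher. Consider an insurer that pays an inspector according to the accuracy of his forecasts of building damage. The insurer sees which survey he carries out, and over time it learns what that survey costs and reveals. But the inspector may also know a survey that he has never used, because no payment rule offered so far made it worthwhile. The insurer can learn about that survey only by guessing a rule that rewards it more than all the familiar ones.

Chen et al. (2023) model this interaction as a repeated Stackelberg game. They avoid the guessing problem by assuming an *action-informed oracle*, which gives the principal one rule per action that induces it with a margin. Their regret bound is polynomial in $K$ and $C$, grows as $T^{2/3}$, and does not involve the number of states. They justify the oracle by an example with linear regret, and construct it under additional assumptions. In that example, however, utilities are as large as $97$ while payments are capped at $1$. This suggests the following question.

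> *Without the oracle, when can the principal learn at a rate independent of the number of states, and what is the best such rate?*

There are three difficulties. First, the space of scoring rules has unbounded dimension, so it cannot be discretized directly. Second, an action that improves profit by $\Delta$ may be inducible only with margin of order $\Delta^2$. Third, an unsuccessful search round can lose a constant amount of profit.

We handle the first difficulty by offering the *largest* proper rule that respects given ceilings at the beliefs already observed (Lemma 1). For the second, we choose the ceilings in increasing order of welfare. An action whose ceilings need a finer grid then needs a proportionally shorter range (Lemma 5). For the third, we test only rules at which the known actions earn nearly as much as they can, relative to the scale of the test (Lemma 6).

A matching construction shows that the resulting exponent $1-1/((K-2)(C-1))$ cannot be improved (Theorems 7 and 8). In particular, the state-independent $T^{2/3}$ rate is unattainable without the oracle already for four actions and three observations. The same construction gives linear regret for every cap $B<1$ and determines the cost of building the oracle (Theorem 3).

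### 1.1 Related Work

**Optimal Scoring Rules.** Proper scoring rules are menus of state-contingent payments (Savage, 1971; Gneiting and Raftery, 2007). Li et al. (2022) and Papireddygari and Waggoner (2022) use this view to design incentives for effort offline. Our ceiling rules are an elementary application of it.

**The Principal-Agent Problem.** For contracts with $m$ outcomes, Ai et al. (2026) prove that the minimax regret is $\tilde\Theta(T^{m/(m+1)})$, sharpening Zhu et al. (2023). Bacchiocchi et al. (2024) give $\tilde O(m^KT^{4/5})$ regret with $K$ hidden actions and a cap $B\ge1$. These bounds depend on the number of outcomes, which corresponds to our number of states.

We borrow three ideas from this literature. Mixing a contract with the principal's utility to make it robust comes from Dütting et al. (2021) and Zhu et al. (2023). Restarting whenever an action is discovered follows Bacchiocchi et al. (2024). Lower bounds built from alternatives with disjoint response regions appear in Zhu et al. (2023) and Ai et al. (2026). Our hard instances keep the number of actions fixed as $T$ grows.

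**Online Learning in Strategic Environments.** The closest work is Chen et al. (2023), whose impossibility example also hides an action in a very small response region. Their oracle constructions assume either decaying marginal information gain or, following Letchford et al. (2009), a lower bound on the volume of each region. Wang et al. (2025) reduce the cost of identifying a $\zeta$-optimal rule from order $\zeta^{-3}$ to order $\zeta^{-2}$, using the same oracle. Cacciamani et al. (2023) assume an analogous oracle for several agents. Wu et al. (2024) obtain $\sqrt T$ regret for several contracting problems under an inducibility assumption. To our knowledge, no state-independent sublinear bound was known for scoring rules without such assumptions.

## 2 The Information Acquisition Model

We use the model of Chen et al. (2023), with utilities normalized to $[0,1]$.

### 2.1 Basics of Information Acquisition

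The state space $\Omega$ is finite. Action $k\in[K]$ has a cost $c_k$ and determines a joint law of the state and an observation in $[C]$. Only cost differences matter, so we take $\min_kc_k=0$. Let $q_k$ be the law of the agent's posterior under action $k$; it has at most $C$ atoms. The state is *exogenous* if its marginal law $p$ is the same under all actions. The *general* model allows this law to depend on the action.

In each round the principal announces a scoring rule $S:\Delta(\Omega)\times\Omega\to[0,B]$. The agent takes an action, which the principal sees, and reports a belief $\hat\sigma$. The principal chooses a decision $d$ from a finite set. The state $\omega$ is then revealed, and she receives $u(d,\omega)\in[0,1]$ and pays $S(\hat\sigma,\omega)$.

### 2.2 Information Acquisition via Proper Scoring Rules

As in Chen et al. (2023), the principal uses proper rules and the agent reports truthfully. The set $\mathcal S$ of proper rules is convex, and each $S\in\mathcal S$ satisfies
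$$S(\sigma):=\langle S(\sigma,\cdot),\sigma\rangle=\max_{\hat\sigma}\langle S(\hat\sigma,\cdot),\sigma\rangle .$$
We say that $R$ *dominates* $S$ if $R(\sigma)\ge S(\sigma)$ for all $\sigma$. We also write $u$ for the rule that pays the principal's own utility under her optimal decision for the report. It belongs to $\mathcal S$ when $B\ge1$.

Define the payment, the agent's profit, his best profit, and the welfare by
$$P_k(S)=\mathbb E_{\sigma\sim q_k}S(\sigma),\quad g_k(S)=P_k(S)-c_k,\quad V(S)=\max_kg_k(S),\quad W_k=g_k(u).$$
Each $g_k$ is affine and is monotone under domination. If the agent answers $S$ with $k$, the principal earns $W_k-g_k(S)$. Her optimal profit is
$$h^*=\max\{W_k-g_k(S):S\in\mathcal S,\ g_k(S)=V(S)\}.$$
Ties are broken in her favor and then by index. The upper bounds use only that the response is a fixed best-response function of $S$.

### 2.3 Online Learning without an Oracle

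The principal knows $\Omega,u,K,C,B,T$ and whether the state is assumed exogenous. She knows neither $q_k$ nor $c_k$. Her regret is
$$\mathrm{Reg}(T)=Th^*-\mathbb E\sum_{t=1}^T\big[W_{k_t}-g_{k_t}(S_t)\big].$$
Let $\mathrm{Reg}^*(T)$ be the minimax regret over exogenous instances with parameters $K,C,B$, where $\Omega$ and $u$ are arbitrary. Throughout, $C\ge3$, and $K\ge3$ except in Theorem 3. We set
$$D=(K-2)(C-1).$$

## 3 The Ceiling Search Algorithm

Section 3.1 introduces the basic tools, §3.2 treats the construction of the oracle, and §3.3 describes the algorithm. Sections 3.1 and 3.3 take $B=1$; Appendix D reduces other caps to this case.

### 3.1 Algorithm Overview

To uncover a new action, the principal should limit what the known actions earn and be as generous as possible elsewhere. A single rule does this for all possible new actions at once.

**Lemma 1 (Ceiling rule).** *Given finitely many constraints $S(\sigma_i)\le z_i$ with $z_i\ge0$, some $R\in\mathcal S$ satisfies them and dominates every $S\in\mathcal S$ that satisfies them.*

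*Proof.* Let $X=\{x\in[0,1]^\Omega:\langle x,\sigma_i\rangle\le z_i\ \forall i\}$, and let $R(\hat\sigma,\cdot)$ maximize $\langle x,\hat\sigma\rangle$ over $X$. This rule is proper and satisfies the constraints. If a proper $S$ satisfies them, every vector $S(\hat\sigma,\cdot)$ lies in $X$, so $R$ dominates $S$. ∎

It remains to guess how each known action's payment is divided among its $C$ beliefs. This takes $C-1$ parameters.

**Lemma 2 (Rounding).** *Fix an axis-parallel cube of side $E$ in $\mathbb R^C$, a budget $M$ and a slack $s>0$. There are at most $(CE/s+1)^{C-1}$ vectors, each with coordinate sum $M+s$, such that every point of the cube with sum at most $M$ is coordinatewise below one of them.*

*Proof.* Round the first $C-1$ coordinates up to a grid of spacing $s/C$ anchored at the top corner. Choose the last coordinate so that the sum is $M+s$. ∎

### 3.2 The Price of Action Awareness

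Call an instance *$\varepsilon$-inducible* if each action $k$ has a rule $S$ with $g_k(S)\ge g_l(S)+\varepsilon$ for all $l\ne k$. An action-informed oracle with margin $\varepsilon$ is a list of such rules.

**Theorem 3 (Cost of the oracle).** *Let $K\ge2$ and $D_0=(K-1)(C-1)+1$.*

1. *In the general model, given $\varepsilon$ and $\delta$, one can find an oracle with margin $\varepsilon/2$ on every $\varepsilon$-inducible instance, with probability at least $1-\delta$, in*
$$2(5CB/\varepsilon)^{D_0}+O\big(K(B/\varepsilon)^2(C+\log(K/\delta))\big)$$
*rounds.*
2. *Suppose a procedure uses $N$ rounds and, on every exogenous $\varepsilon$-inducible instance, outputs with probability at least $1/2$ a rule for each action to which that action is a best response. Then*
$$N\ge\tfrac12\big\lfloor B/(20KC\varepsilon)\big\rfloor^{D_0}-1 .$$

See Appendix B for the proof.

### 3.3 Ceiling Search

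**Learning the Discovered Actions.** Let $A$ be the set of actions seen so far, and let $S^k$ be the first rule that induced $k$. We begin by announcing the zero rule and call its response action $1$, so $c_1=0$.

Fix an accuracy $\eta\le1$ and a confidence level $\delta$. For each $k\in A$, announce $S^k$ for $\lceil8\eta^{-2}\ln(2^CK/\delta)\rceil$ rounds, and let $\hat q_k$ be the empirical law of the reports. Then announce $(i/n)S^k$ for $i=1,\dots,n$, where $n=\lceil4/\eta\rceil$, and record the responses $k_1,\dots,k_n$. Any new action is added to $A$ and treated in the same way. Finally set
$$\hat c_k=\Big[\hat P_k(S^k)-\frac1n\sum_{i=1}^n\hat P_{k_i}(S^k)\Big]_+ .$$
Hats denote quantities in the *reference model* $(A,\hat q,\hat c)$. Its optimal profit is $\hat h$, attained at a rule $\hat S$. By construction, $\hat c_1=0$, $\hat c_k\in[0,1]$, and $0\le\hat W_1\le\hat h\le1$.

**Lemma 4.** *These steps use $O(K\eta^{-2}(C+\log(K/\delta)))$ rounds in total. With probability at least $1-\delta$, all discovered $k$ and all $S\in\mathcal S$ satisfy*
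$$|\hat P_k(S)-P_k(S)|\le\eta/4,\qquad|\hat g_k(S)-g_k(S)|\le\eta. \tag{1}$$

For the rest of this section, assume that (1) holds and that $A$ contains the response to $u$.

**Covering the Low-Welfare Actions.** Fix a *stage* $\Delta\in\{1/2,1/4,\dots\}$ with $\eta\le\Delta^2/512$. Its purpose is to check whether $h^*\ge\hat h+\Delta$. A *level* is a nonnegative multiple $\rho$ of $\Delta/4$ such that
$$w:=\rho+\hat h+\Delta/4\le\hat V(u).$$
The level is a guess of the agent's profit at the optimum. Let $L=\{k\in A:\hat W_k<w\}$. Then $w\le1$, $1\in L$ and $L\ne A$.

The *scales* are $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots,1\}$, where $\lambda_0=\Delta/16$. For any $\lambda\in(0,1]$ define
$$\mathcal S_\lambda=\Big\{S\in\mathcal S:\hat g_k(S)\le\rho+\tfrac\lambda2\big(w-\hat W_k+\lambda\big)\ \ \forall k\in L\Big\}.$$
Set $\bar D=D$ for exogenous states and $\bar D=(2K-5)(C-1)$ in the general model.

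**Lemma 5 (Small covers).** *For each level and scale, one can construct from the reference model a finite set $\mathcal F_\lambda\subseteq\mathcal S_\lambda$ such that every rule in $\mathcal S_{\lambda/2}$ is dominated by a member of $\mathcal F_\lambda$. If $|A|<K$, then $|\mathcal F_\lambda|\le(13C^2/\lambda)^{\bar D}$.*

**Constructing the Tests.** Write
$$Q_\lambda(R)=(1-\lambda)R+\lambda u,\qquad\tau(\lambda)=(1-\lambda)\rho+\lambda w .$$
For each scale $\lambda\le1/2$ and each $R\in\mathcal F_\lambda$, choose a *parent* $R^+\in\mathcal F_{2\lambda}$ that dominates $R$. Suppose that
$$\hat V(Q_\lambda(R))\le\tau(\lambda)\quad\text{and}\quad\hat V(Q_{2\lambda}(R^+))\ge\tau(2\lambda). \tag{2}$$
By continuity there is $t\in[0,1]$ such that
$$Q=(1-t)Q_\lambda(R)+tQ_{2\lambda}(R^+)\quad\text{satisfies}\quad\hat V(Q)=\tau(\bar\lambda),\qquad\bar\lambda=(1+t)\lambda. \tag{3}$$
We choose one such $Q$ and call it a *test of scale $\lambda$*. The tests of stage $\Delta$ are those obtained over all levels and scales.

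**Lemma 6 (Tests).**

1. *If the response to a test of scale $\lambda$ lies in $A$, the principal earns at least $\hat h-9\lambda$.*
2. *If $|A|<K$, there are at most $48K(\lambda/\Delta)(13C^2/\lambda)^{\bar D}$ tests of scale $\lambda$.*
3. *If $h^*\ge\hat h+\Delta$, the response to some test lies outside $A$.*

> **Algorithm 1: Ceiling Search.** Input: $\zeta\in\{1/2,1/4,\dots\}$ and $\delta$. Set $\eta=\zeta^2/512$.
>
> 1. Announce $0$ and $u$, and let $A$ be the set of responses.
> 2. Build the reference model, reusing the data on previously treated actions.
> 3. If $|A|<K$, then for $\Delta=1/2,1/4,\dots,\zeta$, announce each test of stage $\Delta$ once.
> 4. Announce $(1-\zeta)\hat S+\zeta u$ in every remaining round.
>
> If a response in Step 3 or 4 lies outside $A$, add it to $A$ and return to Step 2.

If (1) fails and the tests cannot be constructed, the algorithm acts arbitrarily.

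## 4 Theoretical Results

**Theorem 7 (Lower bounds).** *For every policy and every $T\ge1$, there is an exogenous instance with $O(KC\,T^{1/D})$ states on which*
$$\mathrm{Reg}(T)\ge\frac{T^{1-1/D}}{12000\,KC}\quad\text{if }B\ge1,\qquad\qquad\mathrm{Reg}(T)\ge\frac{(1-B)T}{96}\quad\text{if }B<1.$$
*This holds even if the principal knows the prior and everything about $K-1$ of the actions.*

**Theorem 8 (Regret of Ceiling Search).** *Let $D_*=\max\{5,\bar D\}$. With suitable parameters, Ceiling Search satisfies*
$$\mathrm{Reg}(T)\le(1-B)_+T+O\big(BC^2\,T^{1-1/D_*}+BK\,T^{4/D_*}\log(KT)\big),$$
*where the implied constant is absolute.*

The proofs are in Appendices C and D. Together they give our main conclusion.

**Corollary 9 (Threshold and exact rate).** *Fix $K,C\ge3$ and $B>0$. In both the exogenous and the general model, the minimax regret is $o(T)$ if and only if $B\ge1$. If $B\ge1$ and $D\ge6$, then*
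$$\mathrm{Reg}^*(T)=\Theta\big(T^{1-1/D}\big).$$

Thus linear regret without the oracle is caused by a payment cap below the principal's stakes. Raising the cap to those stakes restores learnability, and raising it further does not change the exponent.

The factor $K-2$ has a simple meaning. One action is being sought. Another, the welfare maximizer, is found by announcing $u$ and never needs a ceiling. Each remaining action contributes $C-1$ dimensions to the search.

**Corollary 10 (PAC guarantee).** *Fix $K,C$ and $B\ge1$ with $D\ge4$. For exogenous states, $\Theta(\zeta^{-D})$ rounds are necessary and sufficient to output a $\zeta$-optimal rule with probability $2/3$.*

Some cases are not settled. For $(K,C)=(3,6)$ the regret bounds differ by a logarithm. For $(3,3)$, $(3,4)$, $(3,5)$ and $(4,3)$ we obtain only $\Omega(T^{1-1/D})$ and $\tilde O(T^{4/5})$. In the general model the rate is exact for $K=3$ and $C\ge7$, while for $K\ge4$ a gap remains between $(K-2)(C-1)$ and $(2K-5)(C-1)$.

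## 5 Conclusion

The action-informed oracle is unnecessary for sublinear, state-independent regret exactly when the payment cap covers the range of the principal's utility. Removing it nevertheless pushes the regret exponent toward one as the numbers of actions and observations grow. It remains to settle the cases listed above and the case of binary observations.

## Appendix A. More Details on the Hard Instances

All lower bounds use one construction, with integers $m,n\ge1$ and parameters $\mu,\alpha\in(0,1]$ and $\kappa>0$.

**States.** The prior $p$ is uniform within each of the following parts.

- The set $G=[m]\times[C]\times[n]\times[3]$, with elements $(k,i,l,z)$, has mass $\mu$. We write $G_{ki}$ for the block with given $k$ and $i$.
- Two sets $Y_0,Y_1$, each a copy of $[3]$ with elements $z$, have mass $1/4$ each.
- One idle state has mass $1/2-\mu$.

In Appendix B we keep only $G$ and take $\mu=1$. We call $z$ the *label*. The principal's decision is a label. She earns $1$ if the state lies in $Y_0\cup Y_1$ and has that label, and $0$ otherwise.

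**Actions.** There are $m$ scouts, a blocker $b$ and a hidden action $\star$.

*Scout $k$* has cost zero. It observes $i$ on $G_{ki}$, and a uniform element of $[C]$ outside $\bigcup_iG_{ki}$. Its posteriors $\sigma_{k1},\dots,\sigma_{kC}$ are equally likely and satisfy
$$\sigma_{ki}-\sigma_{kC}=C\,p\cdot(\mathbf 1_{G_{ki}}-\mathbf 1_{G_{kC}}). \tag{4}$$

The actions $b$ and $\star$ observe an element $o\in[3]$, uniform on the idle state. Each has a pair of *accuracies* $(a_0,a_1)$, both at least $1/3$. On $Y_f$ the observation equals the label with probability $a_f$ and is otherwise uniform on the two other labels. Such an action gives the principal expected utility $(a_0+a_1)/4$. A scout gives her $1/6$.

On $G$ the blocker's observation is uniform. The hidden action depends on a parameter $\theta\in[n]^{m\times C}$. At $(k,i,l,z)$ it observes a uniform element of $[3]\setminus\{z\}$ if $l\le\theta_{ki}$, and it observes $z$ otherwise.

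**The Inducing Rule.** Let $\pi^b_o,\pi^\star_o\in\mathbb R^\Omega$ be the joint probabilities of the state and observation $o$. Define
$$\phi_o=\pi_o^\star-(1-\alpha)\pi_o^b-\alpha p/3,\qquad x_o^\theta=B\,\mathbf 1\{\phi_o>0\},\qquad\bar x^\theta=\tfrac13\textstyle\sum_ox_o^\theta .$$
On $G$ we have $\phi_o/p\in\{-\frac13,\frac16,\frac23\}$, and
$$|\phi_o|\ge p/6,\qquad\bar x^\theta(k,i,l,z)=\tfrac B3\big(1+\mathbf 1\{l\le\theta_{ki}\}\big). \tag{5}$$

Let $S^\theta$ assign to each report the best of $x_1^\theta,x_2^\theta,x_3^\theta$. Permuting the labels permutes these vectors and fixes each $\sigma_{ki}$. Hence every scout earns $r:=\langle p,\bar x^\theta\rangle$ under $S^\theta$. Set
$$c_\star=\sum_o\langle\pi_o^\star,x_o^\theta\rangle-r-\kappa,$$
so that $g_\star(S^\theta)\ge r+\kappa$, and put
$$\xi:=\sum_o\langle\phi_o,x_o^\theta\rangle-c_\star+(1-\alpha)c_b=\kappa+(1-\alpha)\Big(r+c_b-\sum_o\langle\pi^b_o,x_o^\theta\rangle\Big). \tag{6}$$
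In each application $\xi$ is independent of $\theta$. When $\alpha=1$ the blocker may be omitted. Let $\mathcal N_\theta$ be the set of proper rules to which $\star$ is a best response in instance $\theta$.

**Lemma A.1 (Separation).** *Suppose that*
$$18\,mnC\,\xi<\alpha B\mu. \tag{7}$$
*If $\mathcal N_\theta\cap\mathcal N_{\theta'}\ne\emptyset$, then $\theta_{ki}-\theta_{kC}=\theta'_{ki}-\theta'_{kC}$ for all $k,i$. If moreover $\Omega=G$ and $\alpha=1$, then $\theta-\theta'$ is not a nonzero constant array.*

*Proof.* Let $S\in\mathcal N_\theta$. Let $x_o\in[0,B]^\Omega$ be the payment vector that $S$ assigns to the posterior of $\star$ after $o$, and let $\bar x=\frac13\sum_ox_o$. Properness gives
$$P_b(S)\ge\sum_o\langle\pi_o^b,x_o\rangle,\qquad e_{ki}:=S(\sigma_{ki})-\langle\sigma_{ki},\bar x\rangle\ge0 .$$
Also $P_k(S)=\langle p,\bar x\rangle+\frac1C\sum_ie_{ki}$. Therefore, for each scout $k$,
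$$0\le g_\star(S)-(1-\alpha)g_b(S)-\alpha g_k(S)\le\xi-\sum_o\big\langle|\phi_o|,|x_o-x_o^\theta|\big\rangle-\frac\alpha C\sum_ie_{ki}.$$
By (5),
$$\sum_ie_{ki}\le C\xi/\alpha,\qquad\sum_{\omega\in G}p(\omega)\,|\bar x(\omega)-\bar x^\theta(\omega)|\le2\xi. \tag{8}$$
Combining (4), (5) and (8),
$$\Big|S(\sigma_{ki})-S(\sigma_{kC})-\frac{B\mu}{3mn}(\theta_{ki}-\theta_{kC})\Big|\le\frac{3C\xi}\alpha<\frac12\cdot\frac{B\mu}{3mn}.$$
The beliefs $\sigma_{ki}$ do not depend on $\theta$. Hence $S$ determines the integers $\theta_{ki}-\theta_{kC}$.

If $\Omega=G$ and $\alpha=1$, then (8) also gives $|P_k(S)-r|\le3\xi$. Adding a nonzero integer to all entries of $\theta$ changes $r$ by at least $B/(3n)>6\xi$. This proves the second claim. ∎

**Lemma A.2 (Hiding).** *Suppose the sets $\mathcal N_\theta$, $\theta\in\Theta$, are pairwise disjoint. For every policy and every $N$, there is an instance $\theta\in\Theta$ in which the first $N$ rules meet $\mathcal N_\theta$ with probability at most $N/|\Theta|$.*

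*Proof.* Run the policy against an agent from whom $\star$ has been removed. Its first $N$ rules meet at most $N$ of the sets, so some $\mathcal N_\theta$ is met with probability at most $N/|\Theta|$. This run can be coupled with the run in instance $\theta$ so that they agree until a rule in $\mathcal N_\theta$ is announced. ∎

## Appendix B. Proof of Theorem 3

**Upper bound.** Rescale so that $B=1$; then $\varepsilon\le1$. Starting from the zero rule, build the reference model with $\eta=\varepsilon/8$, and assume (1). List each $\hat q_k$ as $C$ atoms $\hat\sigma_{ki}$ with positive weights $\hat q_{ki}$, splitting an atom into copies if needed. Put
$$y^k(S)=\big(\hat q_{ki}\,S(\hat\sigma_{ki})\big)_{i\in[C]}, \tag{9}$$
whose coordinates sum to $\hat P_k(S)$.

While $|A|<K$, search as follows. For each multiple $\rho\in[0,2]$ of $\varepsilon/4$ and each $k\in A$, apply Lemma 2 to $[0,1]^C$ with budget $\rho+\hat c_k$ and slack $\varepsilon/4$. For every choice of one nonnegative vector $z^k$ per action, announce the ceiling rule for the constraints $y^k\le z^k$. When a new action appears, update the reference model and start again.

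Each search finds a new action. Indeed, take $j\notin A$ and a rule $S$ inducing it with margin $\varepsilon$. Let $v=\max_{k\in A}g_k(S)\in[0,1]$, and choose $\rho\in[v+\eta,v+\eta+\varepsilon/4)$. Then $\hat P_k(S)\le\rho+\hat c_k$ for all $k\in A$. So some listed rule $R$ dominates $S$ and satisfies
$$g_k(R)\le\rho+\varepsilon/4+\eta<v+\varepsilon\le g_j(R)\qquad\forall k\in A.$$
A search takes at most $(5C/\varepsilon)^{|A|(C-1)+1}$ rounds. These bounds sum to at most $2(5C/\varepsilon)^{D_0}$.

Once $A=[K]$, each action has a rule with reference margin at least $\varepsilon-2\eta$. Any such rule has true margin at least $\varepsilon-4\eta=\varepsilon/2$. Lemma 4 accounts for the remaining rounds.

**Lower bound.** Use Appendix A without the blocker, with
$$\Omega=G,\qquad\mu=\alpha=1,\qquad m=K-1,\qquad\kappa=\varepsilon,\qquad n=\lfloor B/(20KC\varepsilon)\rfloor .$$
We may assume $n\ge1$. Then $\xi=\varepsilon$, condition (7) holds, and $c_\star=B-r-\varepsilon\ge B/3-\varepsilon>0$.

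The rule $S^\theta$ induces $\star$ with margin $\varepsilon$. To induce scout $k$, offer the best of the vectors $B\mathbf 1_{G_{ki}}$, $i\in[C]$. This pays scout $k$ exactly $B/m$ and every other action $B/(mC)$. Hence the instance is $\varepsilon$-inducible.

Let $\Theta$ consist of the arrays with $\theta_{1C}=\dots=\theta_{mC}$, so $|\Theta|=n^{D_0}$. Two such arrays with the same differences $\theta_{ki}-\theta_{kC}$ differ by a constant. By Lemma A.1, the sets $\mathcal N_\theta$ are disjoint. Treating the output rule for $\star$ as an extra round, Lemma A.2 gives $(N+1)/n^{D_0}\ge1/2$. ∎

## Appendix C. Proof of Theorem 7

Take $m=K-2$ and $n=\lceil(2T)^{1/D}\rceil\le2.5\,T^{1/D}$. There are $3mnC+7$ states. Let $\Theta$ consist of the arrays with $\theta_{kC}=1$ for all $k$, so $|\Theta|=n^D\ge2T$.

In each case below we verify (7) and show that every rule outside $\mathcal N_\theta$ loses at least some $\Gamma>0$. Lemmas A.1 and A.2 then give an instance with
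$$\mathrm{Reg}(T)\ge\Gamma T/2. \tag{10}$$

We first bound the cost of inducing the blocker. If both its accuracies equal $a_b$, then $\pi_o^b\le a_bp$. Nonnegativity, properness and Jensen's inequality give $P_b(S)\le3a_bS(p)\le3a_bP_k(S)$ for every scout $k$. Hence, whenever the blocker is a best response,
$$c_b\le P_b(S)-P_k(S)\le\Big(1-\frac1{3a_b}\Big)P_b(S). \tag{11}$$

**The case $B\ge1$.** Set
$$a=\frac1{600\,mnC},\qquad\mu=\frac a{4B},\qquad\alpha=\frac12,\qquad c_b=6a^2,\qquad\kappa=a^2 .$$
Both accuracies are $\frac13+2a$ for the blocker and $\frac13+a$ for $\star$. Then $\phi_o$ vanishes outside $G$.

The rule $S^\theta$ pays $B\mu=a/4$ to $\star$, and pays $r\le a/6$ to the blocker and the scouts. Thus $c_\star\ge a/12-a^2>0$, and (6) gives $\xi=4a^2$. Condition (7) becomes $576\,mnCa<1$, which holds.

The unique best response to $S^\theta$ is $\star$, so
$$h^*\ge\frac16+\frac a2-\frac a4=\frac16+\frac a4 .$$
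A scout yields profit at most $1/6$. The blocker yields utility $1/6+a$, and by (11) it must be paid at least $a$. We may therefore take $\Gamma=a/4$, and (10) gives
$$\mathrm{Reg}(T)\ge\frac T{4800\,mnC}\ge\frac{T^{1-1/D}}{12000\,KC}.$$

**The case $B<1$.** Set
$$\alpha=\frac{1-B}2,\qquad\mu=\frac{1-B}{48},\qquad c_b=\frac B{12},\qquad\kappa=\frac{\alpha B\mu}{20\,mnC}.$$
The accuracies are $(\frac23,\frac23)$ for the blocker and $(\frac{2-\alpha}3,1)$ for $\star$. Then $\phi_o$ vanishes on $Y_0$ and on the idle state. On $Y_1$ it is positive exactly at label $o$.

The rule $S^\theta$ pays $B\mu+B/4$ to $\star$, pays $r\le2B\mu/3+B/12$ to the scouts, and pays $r+B/12$ to the blocker. So $c_\star>0$, $\xi=\kappa$, and (7) holds. The unique best response to $S^\theta$ is $\star$, and
$$h^*\ge\frac{5-\alpha}{12}-\frac B4-B\mu .$$
By (11), inducing the blocker costs at least $B/6$ and yields profit at most $1/3-B/6$. This also bounds the profit from a scout. The difference is at least
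$$\frac{1-B-\alpha}{12}-B\mu\ge\frac{1-B}{48}=:\Gamma ,$$
and (10) finishes the proof. ∎

## Appendix D. Proof of Theorem 8

**Reduction to $B=1$.** If $B>1$, divide payments, costs and utilities by $B$. If $B<1$, first replace $u$ by $Bu$ and then divide by $B$. The replacement lowers every profit by an amount in $[0,1-B]$, so it adds at most $(1-B)T$ regret.

Now take $B=1$ and $\delta=1/T$. Each round costs at most $2$, so the failure of (1) contributes at most $2$. Assume (1). Step 2 is entered at most $K$ times, and at most $K$ rounds reveal a new action.

**Bounding the regret of the tests.** During stage $\Delta$ we have $h^*\le\hat h+2\Delta$. For $\Delta=1/2$ this is trivial. For later stages it follows from Lemma 6(3), since the previous stage found nothing.

By Lemma 6(1), a test of scale $\lambda$ with a known response costs at most $2\Delta+9\lambda\le41\lambda$. By Lemma 6(2), the total cost of such tests is at most
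$$K\sum_{\Delta\ge\zeta}\ \sum_{\lambda\ge\Delta/16}41\lambda\cdot48K\frac\lambda\Delta\Big(\frac{13C^2}\lambda\Big)^{D_*}=O\Big(K^2\zeta\Big(\frac{208C^2}\zeta\Big)^{D_*}\Big),$$
because both sums are geometric.

**Bounding the regret of Step 4.** On reaching Step 4 we have $h^*<\hat h+\zeta$ by Lemma 6(3). This also holds when $|A|=K$, since no response can then lie outside $A$.

Let $Q=(1-\zeta)\hat S+\zeta u$, and suppose its response $k$ lies in $A$. Comparing $k$ with the action that attains $\hat h$ at $\hat S$, and using (1),
$$\hat g_k(\hat S)+\zeta\big(\hat W_k-\hat g_k(\hat S)\big)\ge\hat V(\hat S)+\zeta\hat h-2\eta .$$
Hence $\hat W_k-\hat g_k(\hat S)\ge\hat h-2\eta/\zeta$. The true profit at $Q$ is at least $(1-\zeta)(\hat h-2\eta/\zeta)-2\eta\ge\hat h-2\zeta$. So $Q$ is $3\zeta$-optimal.

**Choosing $\zeta$.** Adding the estimation cost from Lemma 4,
$$\mathrm{Reg}(T)=O\Big(\zeta T+K^2\zeta(208C^2/\zeta)^{D_*}+K\zeta^{-4}(C+\log(KT))\Big).$$
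Let $\zeta$ be the least integer power of $2$ that is at least $208C^2(K^2/T)^{1/D_*}$. If $\zeta>1/2$, any policy has regret at most $2T\le4\zeta T$. Since $K^{2/D_*}\le K^{1/(K-2)}\le3$, the theorem follows in either case. ∎

### D.1 Proof of Lemma 4

The number of rounds is immediate. Apply Hoeffding's inequality to the at most $2^C$ subsets of each support. With probability at least $1-\delta$, every $\hat q_k$ is within $\eta/4$ of $q_k$ in total variation. This gives the first inequality in (1).

The cost estimate is a discrete envelope formula (cf. Milgrom and Segal, 2002). The function $f(t)=V(tS^k)$ is convex and nondecreasing, with $f(0)=0$. The number $v_i=P_{k_i}(S^k)\in[0,1]$ is a subgradient at $i/n$. With $v_0=0$,
$$v_{i-1}/n\le f(i/n)-f((i-1)/n)\le v_i/n .$$
Summing gives $|f(1)-\frac1n\sum_{i=1}^nv_i|\le1/n\le\eta/4$. Since $c_k=P_k(S^k)-f(1)\ge0$, we obtain $|\hat c_k-c_k|\le3\eta/4$. This proves the second inequality. ∎

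### D.2 Proof of Lemma 5

For $k\in L$ put
$$\gamma_k=w-\hat W_k+\lambda\in[\lambda,3],\qquad s_k=\lambda\gamma_k/4,\qquad M_k=\rho+\hat c_k+s_k .$$
Every $S\in\mathcal S_{\lambda/2}$ has $\hat P_k(S)\le M_k$. A rule lies in $\mathcal S_\lambda$ exactly when $\hat P_k\le M_k+s_k$ for all $k\in L$.

Process action $1$ first, and then the rest of $L$ in increasing order of $\hat W_k$. We build a tree. Processing $k$ means branching over constraints $y^k\le z$, where $y^k$ is defined in (9) and $z\ge0$ has sum at most $M_k+s_k$. Each node carries the ceiling rule for the constraints on its path. We ensure that every $S\in\mathcal S_{\lambda/2}$ satisfying the constraints of a node also satisfies those of some child. The leaves then form $\mathcal F_\lambda$. Vectors from Lemma 2 with a negative coordinate are discarded.

**The first action.** Since $\hat W_1\le\hat h$, we have $\gamma_1\ge\rho$, and hence $M_1\le2\gamma_1$. Apply Lemma 2 to $[0,2\gamma_1]^C$ with budget $M_1$ and slack $s_1$. This gives at most $(13C^2/\lambda)^{C-1}$ children.

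**Later actions in the general model.** Apply Lemma 2 to $[0,1]^C$ with budget $M_k$ and slack $s_k\ge\lambda^2/4$. This gives at most $(13C^2/\lambda)^{2(C-1)}$ children.

**Later actions with an exogenous state.** Let $R$ be the rule at the current node. We claim that
$$\hat g_k(R)\le\rho+3C\gamma_k. \tag{12}$$
Put $\bar\rho=\rho+2\lambda$. Every processed action $l$ has $\hat g_l(R)\le\rho+2s_l\le\rho+3\lambda/2$.

Each atom $\sigma$ of the true law $q_k$ satisfies $q_k(\sigma)\sigma\le p$ coordinatewise. Hence
$$q_k(\sigma)R(\sigma)\le\langle R(\sigma,\cdot),p\rangle\le R(p)\le P_1(R),$$
and so $P_k(R)\le CP_1(R)$. Using (1), $\hat c_1=0$ and $\eta\le\lambda/2$,
$$\hat P_k(R)\le C\big(\hat P_1(R)+\eta\big)\le C\bar\rho. \tag{13}$$

Let $e=\hat g_k(R)-\bar\rho$. If $e\le0$, then (12) holds. Otherwise set $t_1=\hat c_k/(\hat c_k+e)$, so that $\hat g_k(t_1R)=t_1\bar\rho$. Consider
$$f(t)=\max\{\hat g_l(tR):l\in A\text{ not yet processed}\}-t\bar\rho .$$
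The maximum includes $k$ and all of $A\setminus L$, and every action in it has reference welfare at least $\hat W_k$.

Since $f(0)\le0\le f(t_1)$, there is a zero $t_0\in[0,t_1]$. Processed actions satisfy $\hat g_l(t_0R)\le t_0\hat g_l(R)\le t_0\bar\rho$. Thus an unprocessed action is a reference best response to $t_0R$, and it earns $t_0\bar\rho$. It follows that $\hat h\ge\hat W_k-t_1\bar\rho$, and therefore
$$(1-t_1)\bar\rho\le\bar\rho+\hat h-\hat W_k\le2\gamma_k .$$
By (13),
$$e=(1-t_1)(\hat c_k+e)\le(1-t_1)\hat P_k(R)\le2C\gamma_k .$$
Since $2\lambda\le C\gamma_k$, this proves (12).

If $\hat P_k(R)\le M_k$, use the single child $z=y^k(R)$. Otherwise, let $S\in\mathcal S_{\lambda/2}$ satisfy the current constraints, so that $y^k(S)\le y^k(R)$. The segment between these vectors contains a point $y\ge y^k(S)$ with sum $M_k$. By (12), this point lies in the cube of side $3C\gamma_k$ with top corner $y^k(R)$. Lemma 2, with budget $M_k$ and slack $s_k$, gives at most
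$$(12C^2/\lambda+1)^{C-1}\le(13C^2/\lambda)^{C-1}$$
children.

Finally, $|A|<K$ and $L\ne A$ imply $|L|\le K-2$. Multiplying the branching numbers proves the size bound in both models. ∎

### D.3 Proof of Lemma 6

For $k\in L$ and $R\in\mathcal S_\lambda$, the definitions give
$$\hat g_k(Q_\lambda(R))\le\tau(\lambda)-\tfrac\lambda2(w-\hat W_k)+\tfrac{\lambda^2}2. \tag{14}$$
Apply this at scales $\lambda$ and $2\lambda$. By (3), a test $Q$ of scale $\lambda$ satisfies
$$\hat g_k(Q)\le\hat V(Q)-\tfrac\lambda2(w-\hat W_k)+2\lambda^2\qquad\forall k\in L.$$
We have $2\eta\le\lambda^2$, and actions outside $L$ have $\hat W_k\ge w$. So, for every $k\in A$,
$$\hat g_k(Q)\ge\hat V(Q)-2\eta\quad\Longrightarrow\quad\hat W_k\ge w-6\lambda. \tag{15}$$
Moreover, $\hat V(Q)=\tau(\bar\lambda)\le\rho+2\lambda$.

**Part 1.** By (1), a true response $k\in A$ satisfies the premise of (15). The principal earns at least
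$$\hat W_k-\hat V(Q)-2\eta\ge w-\rho-9\lambda\ge\hat h-9\lambda .$$

**Part 2.** Suppose a level has a test $Q$ of scale $\lambda$, and let $k$ be a reference best response to it. By (15) and the definition of $\hat h$,
$$w-6\lambda\le\hat W_k\le\hat h+\hat V(Q)\le w+2\lambda .$$
So $w$ lies in one of at most $K$ intervals of length $8\lambda$. The values of $w$ are spaced by $\Delta/4$. Hence at most $K(32\lambda/\Delta+1)\le48K\lambda/\Delta$ levels contribute, each with at most $|\mathcal F_\lambda|$ tests.

**Part 3.** Let $(j,S^*)$ attain $h^*$. Put $\Phi=g_j+\eta$ and $r=\Phi(S^*)$. By (1), $r\ge\hat V(S^*)\ge0$, and $\Phi(u)=r+h^*$. Choose the multiple $\rho$ of $\Delta/4$ in $[r,r+\Delta/4)$. Since $h^*\ge\hat h+\Delta$,
$$w\le\Phi(u)-\Delta/2. \tag{16}$$
As $A$ contains the response to $u$, we have $\hat V(u)\ge\Phi(u)-2\eta\ge w$. Thus $\rho$ is a level.

Since $r\le\rho\le\Phi(u)$, some rule $S'$ on the segment from $S^*$ to $u$ has $\Phi(S')=\rho$. For $k\in L$, the inequality $\hat g_k\le\Phi$ holds at both ends of this segment, so $\hat g_k(S')\le\rho$. Hence $S'\in\mathcal S_{\lambda_0/2}$. It is dominated by some $R_0\in\mathcal F_{\lambda_0}$, and therefore by all ancestors of $R_0$.

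We claim that $Q_0=Q_{\lambda_0}(R_0)$ satisfies $\hat V(Q_0)\le\tau(\lambda_0)$. Otherwise, since $\hat V(0)=0$, some $t\in[0,1)$ has $\hat V(tQ_0)=\tau(\lambda_0)$. A reference best response $k$ to $tQ_0$ then has $\hat g_k(Q_0)\ge\tau(\lambda_0)$. This forces $\hat W_k\ge w-\lambda_0$, by (14) if $k\in L$ and by the definition of $L$ otherwise. Consequently,
$$\hat h\ge\hat W_k-\tau(\lambda_0)\ge w-\rho-2\lambda_0=\hat h+\Delta/8,$$
a contradiction.

At scale $1$, the mixed rule is $u$, and $\hat V(u)\ge w=\tau(1)$. So (2) holds for some consecutive pair on the chain starting at $R_0$. The resulting test $Q$ dominates $(1-\bar\lambda)S'+\bar\lambda u$. By (16) and (3),
$$\Phi(Q)\ge(1-\bar\lambda)\rho+\bar\lambda\Phi(u)\ge\tau(\bar\lambda)+\frac{\lambda_0\Delta}2=\hat V(Q)+\frac{\Delta^2}{32}.$$
Since $2\eta<\Delta^2/32$,
$$g_j(Q)>\hat V(Q)+\eta\ge\max_{k\in A}g_k(Q).$$
The response to $Q$ therefore lies outside $A$. ∎

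### D.4 Proof of Corollary 10

Run Ceiling Search with $\delta=1/3$ and accuracy the largest power of $2$ not exceeding $\zeta/(3B)$. Stop at the first round of Step 4 whose response is already known, and output that rule. The analysis of Step 4 shows that it is $\zeta$-optimal. By Lemma 4 and Lemma 6(2), this takes $O(\zeta^{-4}+\zeta^{-D})=O(\zeta^{-D})$ rounds.

For the lower bound, use the first construction of Appendix C with $n=\lfloor1/(2500\,mC\zeta)\rfloor$, for $\zeta$ small enough that $n\ge1$. Then $\Gamma=a/4>\zeta$, so every $\zeta$-optimal rule lies in $\mathcal N_\theta$. Treating the output as an extra round, Lemma A.2 gives $N+1\ge\frac23n^D$. ∎
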